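# One Inflation Decides Causal Compatibility in Acyclic Networks, and No Bound on Fan-Out Suffices in Any Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inflation technique tests a distribution against a causal structure by examining larger structures built from copies of its nodes. Each inflation gives a necessary condition for compatibility. These conditions are known to be jointly sufficient when latent variables may be broadcast to arbitrarily many copies of their children. We determine when such unlimited broadcasting, or *fan-out*, is needed. For every acyclic network with finite observed alphabets, we construct one finite inflation whose marginal, symmetry and independence constraints are necessary and sufficient for compatibility. For an arbitrary network, linear programming tests remain complete when fan-out is bounded outside any set of sources whose removal leaves an acyclic network. Conversely, for every network that is not acyclic and every $K$, we exhibit an incompatible binary distribution that satisfies all these constraints on every inflation of fan-out at most $K$, whatever its size. The positive results extend to causal structures with edges between observed variables.

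## I. Introduction

A causal hypothesis restricts the distributions that its observed variables can have. When some variables are latent, the restrictions include inequalities as well as conditional independences. Deciding whether a given distribution obeys all of them is the **causal compatibility problem**.

Wolfe, Spekkens and Fritz [1] approached this problem through inflations. Their main theorem [1, Theorem 9] says that a distribution is incompatible if the marginals it prescribes on some inflation have no joint extension. They also described two kinds of supplementary constraints: linear ones expressing symmetry between copies, and nonlinear ones expressing independence [1, Sec. V]. In closing, they raised the possibility that duplication beyond some finite amount is unnecessary.

Navascués and Wolfe [2] proved an asymptotic converse for networks, and reduced other causal structures to that case. A distribution that passes their test with $n$ copies of every latent variable is $O(n^{-1/2})$-close to a compatible one. A single inflation is known to be exact for the Bell scenario, by Fine's theorem [3], [1, App. G], and for star-shaped networks, where observed independences already decide compatibility [2, 4]. The bilocal scenario has a related exact description by a joint distribution subject to one factorization [5]. Recently, Xu, Klep and Renou [6] proved asymptotic completeness of quantum inflation on tree networks.

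The inflations of [2] grow in **fan-out** as well as in size: one latent variable feeds more and more copies of the same observed variable. Fan-out is where the technique uses the fact that classical information can be copied [1, Sec. V D]. In the Bell scenario a bounded amount of copying already forces classical behaviour [7, 8]. For the Triangle scenario, Girardin and Gisin [9] gave numerical evidence that inflations with no such copying miss Finner's inequality.

We settle, for every network, whether bounded fan-out suffices. The dividing line is hypergraph acyclicity, the property that also governs Vorob'ev's theorem on marginals [10, 11].

1. In an acyclic network, the theorem of [1], with its supplementary constraints, becomes an equivalence on one explicit inflation (Theorem 5). This covers all chains, stars and trees.
2. In every network, the linear constraints alone are complete when fan-out is bounded outside a set of sources whose removal makes the network acyclic (Theorem 8).
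3. In a network that is not acyclic, no family of inflations of bounded fan-out is complete, even if the family is infinite, the variables are binary and the nonlinear constraints are imposed (Theorem 10).

For instance, in the Triangle scenario one source must be broadcast without limit, and one is enough.

The positive results remove the sources one at a time. We borrow the use of Carathéodory's theorem from Rosset, Gisin and Wolfe [12]. Recursion along a tree, and the treatment of a classical source as a setting, also appear in [6]. The negative result adapts Shearer's inclusion–exclusion measure and the inductive proof of the Lovász local lemma [13, 14]. An analogous contrast between trees and cycles is known for that lemma [15].

## II. Basic Definitions of Networks and Inflation Tests

A **network** $G$ has finitely many latent nodes, called **sources**, and observed nodes, called **parties**. Every edge goes from a source to a party, and a party may have no parents. Each party $v$ has a finite alphabet $\Omega_v$, and $\Omega=\prod_v\Omega_v$. A distribution $P$ on $\Omega$ is **compatible** with $G$ if it can be generated by placing independent random variables on the nodes and letting each party output a function of its own variable and those of its parents.

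Two parties are **adjacent** if they share a parent. Paths, cycles and components of sets of parties always refer to this relation. We write $[r]=\{1,\dots,r\}$.

We recall the following notions from [1]. An **inflation** $H$ of $G$ is a network whose nodes are labelled as copies of nodes of $G$, such that the parents of a copy of $v$ consist of one copy of each parent of $v$. Let $\mathbf X,\mathbf Y$ be sets of parties of $H$.

- $\mathbf X$ is **injectable** if $\mathbf X\cup\mathsf{Pa}(\mathbf X)$ contains at most one copy of each node. Its image in $G$ is denoted $\bar{\mathbf X}$.
- $\mathbf X$ and $\mathbf Y$ are **ancestrally independent** if they are disjoint and $\mathsf{Pa}(\mathbf X)\cap\mathsf{Pa}(\mathbf Y)=\emptyset$.
- A bijection $\mathbf X\to\mathbf Y$ is an **inflationary isomorphism** if it extends to a label-preserving graph isomorphism $\mathbf X\cup\mathsf{Pa}(\mathbf X)\to\mathbf Y\cup\mathsf{Pa}(\mathbf Y)$.

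**Definition 1.** Given $P$, consider the following conditions on a joint distribution $Q$ of the parties of $H$.

- **(A)** If $\mathbf X_1,\dots,\mathbf X_n$ are injectable and pairwise ancestrally independent, the marginal of $Q$ on their union is $\prod_iP_{\bar{\mathbf X}_i}$.
- **(S)** Every inflationary isomorphism $\mathbf X\to\mathbf Y$ carries the marginal of $Q$ on $\mathbf X$ to its marginal on $\mathbf Y$.
- **(I)** Ancestrally independent sets are independent under $Q$.

We say that $P$ passes the **linear test** on $H$ if some $Q$ satisfies (A) and (S), and the **full test** if some $Q$ satisfies all three conditions.

Condition (A) is the test of [1, Theorem 9], while (S) and (I) come from [1, Secs. V B and V C]. A compatible distribution passes the full test on every inflation, as one sees by copying its model. The full test enforces every $d$-separation relation among parties. Indeed, $\mathbf Z$ $d$-separates $\mathbf X$ from $\mathbf Y$ exactly when no component of $\mathbf X\cup\mathbf Y\cup\mathbf Z$ meets both $\mathbf X$ and $\mathbf Y$, and (I) makes the components independent.

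**Definition 2.** The **fan-out** of a source of $H$ is the largest number of its children that are copies of one party. The fan-out of $H$ is the maximum over its sources.

**Definition 3.** A network is **acyclic** if it has no sources, or if its sources can be made the vertices of a tree in which every nonempty set $\mathsf{Pa}(v)$ is connected. Such a tree is a **join tree**.

We use the following characterization, due to Beeri, Fagin, Maier and Yannakakis [11].

> $(\ast)$ A network is acyclic if and only if its parties form no induced cycle of length at least four, and every set of two or more pairwise adjacent parties has a common parent.

Our inductions will enlarge the alphabets, so it helps to track only a fixed number of expectation values. For fixed $r$, a **statistic** is a map $f$ from $\Omega$ to the simplex of probability vectors with $r$ entries. By Carathéodory's theorem, a point in the convex hull of a subset of this simplex is a convex combination of $r$ points of that subset, with repetitions allowed. For $r=|\Omega|$ and $f(\omega)=\delta_\omega$, the expectation of $f$ is the distribution itself.

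Finally, put

$$\Delta=\max\{1,\max_v|\mathsf{Pa}(v)|\},\qquad K_G=|\Omega|^{\Delta-1}.$$

## III. A Single Inflation for an Acyclic Network

### A. The Tree Inflation

Let $G$ be acyclic, and choose a root for its join tree. For a source $s$, let $J(s)$ consist of the vertices on the path from the root to $s$, with the root omitted. For a party $v$, let $J(v)=\bigcup_{s\in\mathsf{Pa}(v)}J(s)$.

The **tree inflation** $T_r(G)$ has a copy $x_i$ of the node $x$ for every $i\in[r]^{J(x)}$. The parents of $v_i$ are the sources $s_{i|J(s)}$ with $s\in\mathsf{Pa}(v)$.

Let $s\in\mathsf{Pa}(v)$, and let $t$ be the vertex of $\mathsf{Pa}(v)$ nearest the root. Since $\mathsf{Pa}(v)$ is connected, $J(t)\subseteq J(s)$ and $J(v)\subseteq J(t)\cup\mathsf{Pa}(v)$. It follows that $J(v)\setminus J(s)\subseteq\mathsf{Pa}(v)\setminus\{s\}$, so

$$\text{each copy of }s\text{ has at most }r^{|\mathsf{Pa}(v)|-1}\text{ children that are copies of }v. \tag{1}$$

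An assignment $i$ of an index to every non-root source selects, by restriction, one copy of each node. We call this copy of $G$ a **cell**, and denote its outputs by $Z_i\in\Omega$. The parties of a cell form an injectable set. Permuting $[r]$ separately in each coordinate gives automorphisms of $T_r(G)$, which act transitively on the cells. A distribution preserved by these automorphisms is **invariant**.

**Example 1 (Four parties on a line).** Let the sources $\alpha,\lambda,\beta$ have children $\{X,A\}$, $\{A,B\}$ and $\{B,Y\}$. Root the join tree at $\lambda$. The tree inflation has one copy of $\lambda$ and $r$ copies of every other node.

Condition on the copies of $X$ and of $Y$ running through all their possible values. By (I), a pair $A_kB_l$ is affected only by the conditions on $X_k$ and $Y_l$. The lists $(A_k)$ and $(B_l)$ are therefore jointly distributed tables of responses, as in Fine's theorem. On a longer line we do this at one end only, and the table $(A_k)$ then plays the role of $X$ for the next source.

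### B. Eliminating a Source at a Leaf

The procedure can be repeated because each copy of a leaf source belongs to just one copy of its neighbour in the join tree. Conditioning then preserves the remaining independences.

**Lemma 4.** *Let $G$ be acyclic, let $f$ be a statistic, and let $Q$ be an invariant distribution on the parties of $T_r(G)$ that satisfies (I). Then some $P'$ compatible with $G$ has $\mathbb E_{P'}f=\mathbb E_Qf(Z_i)$.*

*Proof.* Write $b=\mathbb E_Qf(Z_i)$, which does not depend on $i$. We induct on the number of sources, allowing arbitrary finite alphabets.

If there is at most one source, then $T_r(G)=G$. By (I), the parentless parties are independent of each other and of the rest. The source can supply the outputs of the rest, so $Q$ is itself compatible.

Otherwise, let $s$ be a non-root leaf of the join tree, with neighbour $t$. Let $\mathbf L$ be the set of parties whose only parent is $s$, and let $\mathbf M$ be the set of other children of $s$. By connectedness, every party in $\mathbf M$ is also a child of $t$.

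For $j\in[r]^{J(s)}$, let $Y_j$ be the joint output of the parties $v_j$ with $v\in\mathbf L$. It is constant if $\mathbf L$ is empty. By (I) and invariance, the $Y_j$ are independent and have a common law $\mu$. For $\mu(y)>0$, put

$$b_y=\mathbb E_Q\big[f(Z_i)\,\big|\,Y_{i|J(s)}=y\big].$$

This too does not depend on $i$, and $b=\sum_y\mu(y)b_y$. Carathéodory's theorem gives values $y_1,\dots,y_r$ of positive probability and a probability vector $w$ with

$$b=\sum_{k=1}^rw_kb_{y_k}. \tag{2}$$

Define the events $D_j=\{Y_j=y_{j(s)}\}$ and $D=\bigcap_jD_j$. By independence, $Q(D)>0$.

For a set $\mathbf X$ of parties of $T_r(G)$, let $D(\mathbf X)$ be the intersection of those $D_j$ with $s_j\in\mathsf{Pa}(\mathbf X)$. The parties involved in the other $D_j$ are ancestrally independent of $\mathbf X$ together with the parties involved in $D(\mathbf X)$. Hence

$$Q(\mathbf X=\mathbf x\mid D)=Q(\mathbf X=\mathbf x\mid D(\mathbf X)). \tag{3}$$

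Form $G'$ by deleting $s$ and $\mathbf L$ and giving each $v\in\mathbf M$ the alphabet $\Omega_v^r$. Deleting $s$ from the join tree gives a join tree of $G'$. For $v\in\mathbf M$ the index set becomes $J(v)\setminus\{s\}$, since $J(s)=J(t)\cup\{s\}$. All other index sets are unchanged. For $v\in\mathbf M$, we may thus identify the party $v_j$ of $T_r(G')$ with the tuple $(v_{(j,1)},\dots,v_{(j,r)})$ of parties of $T_r(G)$. Under this identification, $Q(\,\cdot\mid D)$ induces a distribution $Q'$ on $T_r(G')$.

The distribution $Q'$ is invariant, because permutations in coordinates other than $s$ preserve both $Q$ and $D$.

To check (I), take two ancestrally independent sets in $T_r(G')$, and let $\mathbf X_1,\mathbf X_2$ be the corresponding sets in $T_r(G)$. A common parent of these could only be some $s_j$. But then $t_{j|J(t)}$ would be a common parent too, which is excluded. So $\mathbf X_1$ and $\mathbf X_2$ are ancestrally independent. They remain so when the parties involved in $D(\mathbf X_1)$ and $D(\mathbf X_2)$ are added to them, respectively. By (I) for $Q$ and Eq. (3), they are independent given $D$.

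For an outcome $z$ of $G'$, let $z^{(k)}$ be obtained by keeping only the $k$th entry of the output of each $v\in\mathbf M$. Define the statistic

$$f'(z)=\sum_kw_kf(z^{(k)},y_k),$$

where $y_k$ supplies the outputs of $\mathbf L$. By Eq. (3), $\mathbb E_Q[f(Z_i)\mid D]=b_{y_{i(s)}}$. By Eq. (2), the expectation of $f'$ on any cell under $Q'$ is therefore $b$.

The induction hypothesis gives a model on $G'$ in which $f'$ has expectation $b$. Restore $s$ as an independent variable that takes the value $k$ with probability $w_k$. On receiving $k$, the parties in $\mathbf L$ output $y_k$, and each party in $\mathbf M$ outputs the $k$th entry of its tuple. In this model on $G$, the expectation of $f$ is $b$. ∎

Take $r=|\Omega|$ and $f(\omega)=\delta_\omega$. Condition (S) implies invariance, and (A) gives $\mathbb E_Qf(Z_i)=P$. Together with Eq. (1), this proves:

**Theorem 5.** *Let $G$ be an acyclic network. A distribution is compatible with $G$ if and only if it passes the full test on the single inflation $T_{|\Omega|}(G)$. This inflation has fan-out at most $K_G$.*

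## IV. Complete Families of Linear Tests for Arbitrary Networks

Now let $G$ be any network, and let $U$ be a set of sources whose deletion leaves an acyclic network $G-U$. Let $\mathcal F_r(G,U)$ be the class of inflations that obey Eq. (1) for every edge $s\to v$ with $s\notin U$. This class contains $G$. It is closed under disjoint unions and under passing to subgraphs of the form $\mathbf X\cup\mathsf{Pa}(\mathbf X)$.

### A. Recovering Independence from Symmetry

An **embedding** of inflations is an injective map that preserves labels and takes edges to edges. A family of distributions $(Q_H)$, one for each $H\in\mathcal F_r(G,U)$, is **coherent** if every embedding $H\to H'$ identifies $Q_H$ with the corresponding marginal of $Q_{H'}$. It is **multiplicative** if it is coherent and $Q_{H\sqcup H'}=Q_H\otimes Q_{H'}$ always holds.

Every member of a multiplicative family satisfies (S) and (I). There are countably many inflations up to isomorphism, so the multiplicative families form a compact subset of a countable product of simplices.

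The next lemma is a standard de Finetti argument (compare [2, 16]). We include it to show that it does not need larger fan-out.

**Lemma 6.** *For every coherent family $(Q_H)$ there is a random multiplicative family $(\theta_H)$ with $\mathbb E\,\theta_H=Q_H$ for all $H$.*

*Proof.* Let $H_\infty$ be the disjoint union of countably infinitely many copies of each inflation in the class. By coherence and Kolmogorov's extension theorem, the $Q_H$ define a joint distribution of all its outputs.

For a finite list $\mathbf e$ of embeddings $H\to H_\infty$, let $\hat Q_{\mathbf e}(x)$ be the fraction whose image shows the outcome $x$. Its mean is $Q_H(x)$. Call the list $\epsilon$-spread if each node lies in at most a fraction $\epsilon$ of the images.

Let $|H|$ be the number of nodes of $H$. For two $\epsilon$-spread lists $\mathbf e,\mathbf e'$, possibly equal, at most a fraction $|H|\epsilon$ of the pairs of embeddings have intersecting images. Every other pair is an embedding of $H\sqcup H$. Thus $\mathbb E[\hat Q_{\mathbf e}(x)\hat Q_{\mathbf e'}(x)]$ is within $|H|\epsilon$ of $Q_{H\sqcup H}(x,x)$, and

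$$\mathbb E\big(\hat Q_{\mathbf e}(x)-\hat Q_{\mathbf e'}(x)\big)^2\le4|H|\epsilon .$$

As $\epsilon\to0$, the empirical distributions therefore converge in $L^2$ to a limit $\theta_H$ that does not depend on the lists.

Composing a list with a fixed embedding into $H$ keeps it $\epsilon$-spread, which proves coherence of $\theta$. For multiplicativity, take $n$ embeddings of $H$ and $n$ of $H'$, all with disjoint images. The product of their empirical distributions is the empirical distribution of the $n^2$ resulting embeddings of $H\sqcup H'$. That list is $1/n$-spread, so letting $n\to\infty$ gives $\theta_{H\sqcup H'}=\theta_H\otimes\theta_{H'}$. These countably many identities almost surely hold together. ∎

### B. Eliminating a Source of Unbounded Fan-Out

**Lemma 7.** *Let $G-U$ be acyclic, let $(Q_H)$ be a multiplicative family on $\mathcal F_r(G,U)$, and let $f$ be a statistic. Then some $P'$ compatible with $G$ has $\mathbb E_{P'}f=\mathbb E_{Q_G}f$.*

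*Proof.* Write $b=\mathbb E_{Q_G}f$, and induct on $|U|$. If $U$ is empty, apply Lemma 4 to $Q_{T_r(G)}$.

Otherwise pick $u\in U$. Form $G'$ by deleting $u$ and giving each child $v$ of $u$ the alphabet $\Omega_v^r$. Put $U'=U\setminus\{u\}$.

For $H\in\mathcal F_r(G',U')$, build an inflation $H^+$ of $G$ as follows. Add sources $u_1,\dots,u_r$. Replace every copy of a child of $u$ by $r$ copies with the same parents, and give the $k$th of them the extra parent $u_k$. A child of $u$ has one more parent in $G$ than in $G'$, so Eq. (1) shows that $H^+\in\mathcal F_r(G,U)$.

An embedding $H\to H'$ induces an embedding $H^+\to H'^+$. Thus $Q'_H=Q_{H^+}$ is a coherent family on $\mathcal F_r(G',U')$. Write $Q'=\mathbb E\,\theta$ by Lemma 6, and set

$$\beta_k(\theta)=\sum_z\theta_{G'}(z)f(z^{(k)}),\qquad k\in[r],$$

where $z^{(k)}$ keeps the $k$th entry of the output of each child of $u$.

We claim that $\beta_1,\dots,\beta_r$ are independent and identically distributed, with mean $b$. Consider the expectation of a product of $n$ coordinates of these vectors, of which $n_k$ come from $\beta_k$. Let $H$ be the disjoint union of $n$ copies of $G'$. Since $\theta$ is multiplicative, this moment is the expectation under $Q_{H^+}$ of a product of coordinates of $f$, evaluated on $n$ copies of $G$. Exactly $n_k$ of these copies contain $u_k$, and they share no other nodes.

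Their union is therefore $F_{n_1}\sqcup\dots\sqcup F_{n_r}$, where $F_a\in\mathcal F_r(G,U)$ consists of $a$ copies of $G$ glued at $u$. Since $Q$ is multiplicative, the moment factorizes over $k$. Each factor depends only on which coordinates were chosen, and not on $k$ itself. Bounded random vectors are determined in law by their moments, and $n=1$ gives the mean. This proves the claim.

The mean $b$ lies in the convex hull of the compact support of $\beta_1$. Hence $b=\sum_kw_kb_k$ for a probability vector $w$ and points $b_1,\dots,b_r$ of that support. By independence, $(b_1,\dots,b_r)$ lies in the support of the joint law of the $\beta_k$.

The image of the set of multiplicative families under the continuous map $(\beta_1,\dots,\beta_r)$ is compact and has probability one, so it contains this support. Some multiplicative family $\theta^*$ therefore has $\beta_k(\theta^*)=b_k$ for all $k$.

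Apply the induction hypothesis to $G'$, $U'$, $\theta^*$ and $f'(z)=\sum_kw_kf(z^{(k)})$. This gives a model on $G'$ in which $f'$ has expectation $b$. Restore $u$ as an independent variable with law $w$, which tells its children which entry to output. ∎

**Theorem 8.** *Let $G$ be a network and let $U$ be a set of sources such that $G-U$ is acyclic. A distribution $P$ is compatible with $G$ if and only if it passes the linear test on every inflation in which the copies of sources outside $U$ have fan-out at most $K_G$.*

*Proof.* Only sufficiency needs proof. Put $r=|\Omega|$, and list the members $H_1,H_2,\dots$ of $\mathcal F_r(G,U)$ up to isomorphism. For each $n$, solve the linear test on $H_1\sqcup\dots\sqcup H_n$. By (S), the marginals on $H_1,\dots,H_n$ respect all embeddings among these inflations. A diagonal subsequence converges to a coherent family, and (A) gives $Q_G=P$ and $Q_{G\sqcup G}=P\otimes P$.

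In Lemma 6, each $\theta_G(\omega)$ then has mean $P(\omega)$ and second moment $P(\omega)^2$. Thus $\theta_G=P$ almost surely. Apply Lemma 7 to one such $\theta$, with $f(\omega)=\delta_\omega$. ∎

## V. Incompatibility That Bounded Fan-Out Cannot Witness

### A. Distributions with Rare Ones

We next show that, when one outcome is rare enough, bounded fan-out detects nothing beyond the independences of the original network.

**Lemma 9.** *Let $G$ be a network with binary parties and $\ell\ge1$ edges. Let $K\ge1$ and $\eta=1/(4\ell K)$. Let $m$ be a positive function on sets of parties with $m(\emptyset)=1$, such that*

$$m(\mathbf S)=\prod_{\mathbf C\text{ a component of }\mathbf S}m(\mathbf C),\qquad m(\mathbf S\cup\{v\})\le\eta\,m(\mathbf S)\quad(v\notin\mathbf S). \tag{4}$$

*Then there is a distribution $P$ under which, for every $\mathbf S$, all parties in $\mathbf S$ output $1$ with probability $m(\mathbf S)$. It passes the full test on every inflation of fan-out at most $K$.*

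*Proof.* Let $H$ be such an inflation. For a set $\mathbf S$ of its parties, put $m_H(\mathbf S)=\prod_{\mathbf C}m(\bar{\mathbf C})$ if all components $\mathbf C$ of $\mathbf S$ are injectable, and $m_H(\mathbf S)=0$ otherwise. This function has four properties.

1. It equals $m(\bar{\mathbf S})$ on an injectable set $\mathbf S$, because such a set has the same adjacencies as its image.
2. It is preserved by inflationary isomorphisms.
3. It factorizes over ancestrally independent sets.
4. If it vanishes on a set, it vanishes on every superset.

For disjoint $\mathbf S$ and $\mathbf Z$, define

$$q(\mathbf S,\mathbf Z)=\sum_{\mathbf R\subseteq\mathbf Z}(-1)^{|\mathbf R|}m_H(\mathbf S\cup\mathbf R).$$

This will be the probability of ones on $\mathbf S$ and zeros on $\mathbf Z$. We prove by induction on $|\mathbf Z|$ that, for all $\mathbf S$ disjoint from $\mathbf Z$ and all $v\notin\mathbf S\cup\mathbf Z$,

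$$q(\mathbf S,\mathbf Z)\ge0,\qquad q(\mathbf S\cup\{v\},\mathbf Z)\le2\eta\,q(\mathbf S,\mathbf Z). \tag{5}$$

We have $q(\mathbf S,\mathbf Z'\cup\{z\})=q(\mathbf S,\mathbf Z')-q(\mathbf S\cup\{z\},\mathbf Z')$. Adding elements one at a time, and using Eq. (5) only for proper subsets of $\mathbf Z$, we obtain for every $\mathbf Z_0\subseteq\mathbf Z$

$$(1-2\eta)^{|\mathbf Z\setminus\mathbf Z_0|}\,q(\mathbf S,\mathbf Z_0)\le q(\mathbf S,\mathbf Z)\le q(\mathbf S,\mathbf Z_0). \tag{6}$$

Taking $\mathbf Z_0=\emptyset$ proves the first inequality in Eq. (5).

If $m_H(\mathbf S\cup\{v\})=0$, the second follows from property 4. Otherwise the component $\mathbf C$ of $v$ in $\mathbf S\cup\{v\}$ is injectable. Let $\mathbf Z_0$ consist of the members of $\mathbf Z$ adjacent to no member of $\mathbf C$. Since $\mathsf{Pa}(\mathbf C)$ contains at most one copy of each source, $|\mathbf Z\setminus\mathbf Z_0|\le\ell K$.

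For $\mathbf R\subseteq\mathbf Z_0$, the sets $\mathbf C$ and $(\mathbf S\setminus\mathbf C)\cup\mathbf R$ are ancestrally independent. Properties 1 and 3 therefore give

$$q(\mathbf S\cup\{v\},\mathbf Z_0)=\frac{m(\bar{\mathbf C})}{m(\bar{\mathbf C}\setminus\{\bar v\})}\,q(\mathbf S,\mathbf Z_0)\le\eta\,q(\mathbf S,\mathbf Z_0).$$

Using Eq. (6) twice, and $(1-2\eta)^{\ell K}\ge1-2\eta\ell K=1/2$, we find

$$q(\mathbf S\cup\{v\},\mathbf Z)\le q(\mathbf S\cup\{v\},\mathbf Z_0)\le\eta\,q(\mathbf S,\mathbf Z_0)\le2\eta\,q(\mathbf S,\mathbf Z).$$

This completes the induction.

Give the configuration whose set of ones is $\mathbf S$ the nonnegative weight $q(\mathbf S,\mathbf S^c)$. By Möbius inversion, the configurations with ones throughout $\mathbf S$ have total weight $m_H(\mathbf S)$. In particular, the weights sum to one and define a distribution $Q$. Let $P$ be the distribution obtained for $H=G$.

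The marginal of $Q$ on a set is determined by the values of $m_H$ on its subsets. Properties 1–3 therefore give (A), (S) and (I). ∎

To certify incompatibility we use Finner's inequality [17]. If events $E_1,\dots,E_k$ are determined by independent random variables, each of which enters at most $p$ of the events, then

$$\Pr\Big(\bigcap_jE_j\Big)^p\le\prod_j\Pr(E_j). \tag{7}$$

**Example 2 (The Triangle scenario).** Here three parties $A,B,C$ share one source for each pair, so $\eta=1/(24K)$. Take $m(\mathbf S)=\eta^{|\mathbf S|+3}/2$ for nonempty $\mathbf S$. The resulting distribution passes every test of fan-out at most $K$. However,

$$P_{ABC}(111)^2=\frac{\eta^{12}}4>\frac{\eta^{12}}8=P_A(1)P_B(1)P_C(1),$$

which violates Eq. (7) with $p=2$.

### B. Networks That Are Not Acyclic

**Theorem 10.** *Let $G$ be a network that is not acyclic, in which every party has at least two outcomes. There are constants $c,C>0$ such that, for every $K\ge1$, some distribution passes the full test on all inflations of fan-out at most $K$, yet has total variation distance at least $cK^{-C}$ from every compatible distribution.*

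*Proof.* We first find $k\ge3$ disjoint, nonempty, connected sets of parties $\mathbf B_1,\dots,\mathbf B_k$ with two properties: any two of them contain adjacent parties, and no source has a child in all of them. Such a family is a bramble in the sense of [18].

By $(\ast)$ there are two cases. If some set of at least two pairwise adjacent parties has no common parent, then it has at least three members, and we take its singletons. Otherwise there is an induced cycle $v_1,\dots,v_n$ with $n\ge4$, and we take $\{v_1\}$, $\{v_2\}$ and $\{v_3,\dots,v_n\}$. A source with a child in all three would create a triangle within this induced cycle.

Use only the outcomes $0$ and $1$. With $\eta$ as in Lemma 9, put $M=\sum_j|\mathbf B_j|$ and $\pi=\eta^{M(k-2)}/2$, and define

$$m(\mathbf S)=\begin{cases}\pi\,\eta^{|\mathbf S|}&\text{if }\mathbf S\supseteq\mathbf B_j\text{ for some }j,\\ \eta^{|\mathbf S|}&\text{otherwise.}\end{cases}$$

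All the $\mathbf B_j$ contained in $\mathbf S$ lie in one component of $\mathbf S$, so the first condition in Eq. (4) holds. The second holds because $\pi\le1$. Lemma 9 gives a distribution $P$ that passes all the tests.

Let $E_j$ be the event that all parties in $\mathbf B_j$ output $1$. Every compatible distribution obeys Eq. (7) with $p=k-1$. For $P$, writing $\rho=P(\bigcap_jE_j)=\pi\eta^M$, we have instead

$$\rho^{k-1}=2\pi^k\eta^M=2\prod_jP(E_j).$$

Each probability here is at least $\rho$. Moving $P$ by at most $\rho/(8k)$ in total variation thus multiplies each by a factor within $1\pm1/(8k)$. The violation survives, because

$$2\Big(1-\frac1{8k}\Big)^{k-1}\ge\frac74>e^{1/8}\ge\Big(1+\frac1{8k}\Big)^k.$$

The distance from the compatible set is therefore at least $\rho/(8k)=(4\ell K)^{-M(k-1)}/(16k)$. ∎

When all sources are bipartite, we can say exactly which of them need unlimited fan-out.

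**Corollary 11.** *Suppose that every source of $G$ has at most two children and every party has at least two outcomes. Let $U$ be a set of sources. Then $G-U$ is acyclic if and only if, for some $K$, every incompatible distribution fails on an inflation in which the copies of sources outside $U$ have fan-out at most $K$. This holds for both the linear and the full test.*

*Proof.* One direction is Theorem 8. For the other, suppose that $G-U$ is not acyclic, and apply the preceding construction to $G-U$. No source of $G$ has children in three disjoint sets, so the resulting $P$ is also incompatible with $G$.

Deleting the copies of $U$ from an allowed inflation $H$ leaves an inflation of $G-U$ of fan-out at most $K$. Every constraint (A), (S) or (I) on $H$ is also a constraint on this smaller inflation. Hence $P$ passes the full test on $H$. ∎

Finally, let $\kappa(G,d)$ be the least $K\ge1$ such that every incompatible distribution with $d$-valued parties fails the linear test on some inflation of fan-out at most $K$.

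**Corollary 12.** *For a network $G$ with $N$ parties and any $d\ge2$, the following holds. The same bounds hold for the full test.*

| Network | Fan-out needed |
|---|---|
| Acyclic, with no induced path on four parties | $\kappa(G,d)=1$ |
| Acyclic, with an induced path on four parties | $d/2\le\kappa(G,d)\le d^{N(\Delta-1)}$ |
| Not acyclic | $\kappa(G,d)=\infty$ |

Theorem 8 gives the upper bound in the second row, and Theorem 10 gives the third row. The remaining claims are proved in Appendix A.

## VI. Further Consequences

### A. Edges between Observed Variables

Let $G$ now be any causal structure with finite observed alphabets. We may assume that its latent nodes are roots [19]. We use the unpacking of [2].

Form a network $\hat G$ by deleting the edges between observed nodes. Let each party $v$ output a table that assigns an element of $\Omega_v$ to every joint value of its observed parents in $G$. Evaluating a collection $z$ of tables in causal order gives an outcome $\omega(z)\in\Omega$. Fixing the latent variables and the noise in a structural equation leaves exactly such a table. Hence $P$ is compatible with $G$ if and only if it is the law of $\omega(z)$ under some distribution compatible with $\hat G$.

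**Corollary 13.** *Let $r=|\Omega|$.*

1. *If $\hat G$ is acyclic, then $P$ is compatible with $G$ if and only if some distribution on $T_r(\hat G)$ satisfies (S) and (I) and gives $\omega(Z_i)$ the law $P$.*
2. *If $\hat G-U$ is acyclic, then $P$ is compatible with $G$ if and only if every $H\in\mathcal F_r(\hat G,U)$ carries a distribution that satisfies (S) and gives $(\omega(Z),\omega(Z'))$ the law $P\otimes P$, whenever $Z,Z'$ are the outputs of disjoint copies of $\hat G$ in $H$.*

*Proof.* Necessity follows by copying a model. For sufficiency, use the statistic $f(z)=\delta_{\omega(z)}$. Part 1 is then Lemma 4. For part 2, repeat the proof of Theorem 8 for $\hat G$. The first two moments now show that the law of $\omega(z)$ under $\theta_{\hat G}$ is almost surely $P$, and Lemma 7 applies. ∎

Part 1 places no restriction on the edges between observed nodes. In particular, it covers every causal structure whose latent nodes are at most two roots, including the instrumental and bilocal scenarios.

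### B. Implications for Quantum Networks

Suppose that each source emits a quantum state that extends to $K$ copies of every share, symmetrically in the copies of each share. On an inflation of fan-out at most $K$, hand distinct copies of the shares to distinct children. The measurement statistics satisfy (A), (S) and (I). By Theorem 5, such sources produce only classically compatible distributions in an acyclic network once $K\ge K_G$. This extends the Bell-scenario principle of [7, 8] to all acyclic networks.

In the Triangle scenario, Finner's inequality also holds for quantum sources [20]. By Example 2, bounded fan-out therefore fails to exclude even some distributions that have no quantum model.

## VII. Conclusions

For networks in which every party has at least two outcomes, three properties are equivalent: the network is acyclic; the full test on one finite inflation characterizes compatibility; and the linear tests of some bounded fan-out characterize compatibility.

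Theorem 5 relies on the quadratic constraints (I), and Theorem 8 uses infinitely many linear programs. Neither asserts that one linear program is exact, or gives an efficient algorithm. We have not determined the exact growth of $\kappa(G,d)$ in the second row of Corollary 12, nor the analogue of Corollary 11 for sources with more than two children.

## Appendix A: Acyclic Networks with and without an Induced Path on Four Parties

**Without such a path.** This case is essentially the known one of star-shaped networks [2, 4]. Condition (A) for $H=G$ says that ancestrally independent sets are independent under $P$. We show by induction on the number of parties that this implies compatibility. One party is trivial, and a disconnected set of parties can be treated component by component.

A finite connected graph with no induced path or cycle on four vertices has a vertex $v$ adjacent to all others [21]. By induction, the marginal on the parties other than $v$ has a model. Each random variable of that model is read by pairwise adjacent parties. By $(\ast)$, these parties together with $v$ have a common parent, and we move the variable to that source. Now $v$ can compute all other outputs, and it samples its own from the conditional distribution given by $P$.

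**With such a path.** Let $X,A,B,Y$ be an induced path. Choose common parents $\alpha$, $\lambda$ and $\beta$ of its three consecutive pairs. They are distinct because the path is induced. Suppose that $2K\le d-1$.

On an inflation of fan-out at most $K$, generate outputs as follows.

1. Every copy of $\alpha$ or $\beta$ draws an independent uniform label from $[d]$.
2. Copies of $X$ and $A$ inherit the label of their $\alpha$-parent, and copies of $Y$ and $B$ that of their $\beta$-parent. Copies of $X$ and $Y$ output their labels.
3. Each copy of $\lambda$ collects the at most $2K$ labels of its $A$- and $B$-children. It independently chooses a uniform injection of this set of labels into $[d-1]$. Those children output the images of their labels.
4. All other parties output a constant.

Let $P$ be the resulting distribution on $G$. A restriction of a uniform injection is uniform, so the marginal on any set of parties is produced by the same recipe on that set and its parents alone. This gives (A), (S) and (I). Under $P$, the pair $(X,Y)$ is uniform, and $A=B$ exactly when $X=Y$.

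Suppose that $P$ had a model. Collect the variables read by $X$ into $\xi$, those read by $Y$ into $\zeta$, and the rest into $\tau$. Because the path is induced, these three are independent, with $A=A(\xi,\tau)$ and $B=B(\zeta,\tau)$.

Independently draw $\tau$ and, for each $x\in[d]$, a copy $\xi_x$ of $\xi$ conditioned on $X=x$ and a copy $\zeta_x$ of $\zeta$ conditioned on $Y=x$. Almost surely, $A(\xi_x,\tau)=B(\zeta_y,\tau)$ exactly when $x=y$. Then $x\mapsto A(\xi_x,\tau)$ injects $[d]$ into $[d-1]$, which is impossible. Hence $\kappa(G,d)\ge d/2$.
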